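# The matrix-free cost of second-order stationarity in box-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order active-set methods stop when the projected gradient has norm at most $\varepsilon$ and the Hessian, restricted to the free variables, has no eigenvalue below $-\gamma$. We study the cost of reaching this test on a box with gradients and Hessian-vector products. For an objective with $L$-Lipschitz gradient, $M$-Lipschitz Hessian and initial gap $\Delta$, a randomized negative-curvature method succeeds with high probability after $\tilde O\big(\sqrt{L/\gamma}\,(1+L\Delta/\varepsilon^2+M^2\Delta/\gamma^3)\big)$ evaluations. The dimension enters only through logarithms. Conversely, if $L/\gamma$ and $L\Delta/\varepsilon^2$ exceed an absolute constant, every randomized method needs $\Omega(\sqrt{L/\gamma}\,L\Delta/\varepsilon^2)$ evaluations, already on quadratics of polynomial dimension. For $\gamma=\sqrt{M\varepsilon}$, the high-dimensional complexity is therefore $\varepsilon^{-9/4}$ up to logarithms. With one additional term, the upper bound extends to Augmented Lagrangian subproblems, whose second derivatives are discontinuous.

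**Key words:** Box constraints, negative curvature, active-set methods, matrix-free methods, oracle complexity, Augmented Lagrangians.

## 1 Introduction

We consider the problem
$$\text{Minimize } F(x)\ \text{ subject to }\ x\in\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}, \tag{1}$$
where $\ell<u$, $\nabla F$ is $L$-Lipschitz and $F(x^0)-\min_\Omega F\le\Delta$. Let $\mathcal S(x)$ be the coordinate subspace of the variables that are not at a bound, and let
$$g_L(x)=L\big[x-P_\Omega(x-\nabla F(x)/L)\big].$$
We call $x\in\Omega$ *$(\varepsilon,\gamma)$-stationary* if
$$\|g_L(x)\|\le\varepsilon\qquad\text{and}\qquad d^TH(x)d\ge-\gamma\|d\|^2\quad\text{for all } d\in\mathcal S(x). \tag{2}$$
Here $0<\gamma\le L$, and $H$ is the Hessian or, when second derivatives are discontinuous, a substitute defined in Section 2.

Up to the steplength in $g_L$, (2) is the stopping test of Andreani, Birgin, Martínez and Schuverdt [2]. They proved that an active-set method with negative-curvature directions meets it in finite time. They also showed that the test yields second-order convergence of the Powell-Hestenes-Rockafellar (PHR) Augmented Lagrangian method. Their aim was to obtain this guarantee by a small modification of a matrix-free solver for large problems. They gave no complexity bound, and their implementation computes eigenvectors with EISPACK. This leaves open what the second-order guarantee costs a matrix-free method.

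The obstacle is that a negative-curvature step may hit a bound almost immediately. The function hardly decreases, one variable becomes fixed, and a new eigenvector is needed. This can happen $n$ times in a row. Accordingly, the iteration bound of Lu, Razaviyayn, Yang, Huang and Hong [12, Theorem 1] for this test is, on a box, $\tilde O\big(n\Delta(L/\varepsilon^2+M^2/\gamma^3)\big)$, and each iteration may require an eigenvector.

We prove two results.

- **The factor $n$ can be removed** (Theorem 1). The search direction is a Gaussian vector spread over the negative part of the spectrum. In expectation, whatever decrease is lost to the bounds is compensated by the part of that spectrum which the new face removes.
- **The factor $\sqrt{L/\gamma}$ cannot be removed** (Theorem 3). This factor, the cost of one eigenvector, multiplies the whole first-order count $L\Delta/\varepsilon^2$ for every randomized matrix-free method.

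The bounds agree up to logarithms when $M^2\varepsilon^2\le L\gamma^3$ and the parameters are in the range of Theorem 3. This regime includes quadratic problems and the customary choice $\gamma=\sqrt{M\varepsilon}$, for which the rate is $\Delta L^{3/2}M^{-1/4}\varepsilon^{-9/4}$. The projected gradient method meets the first condition of (2) in $O(L\Delta/\varepsilon^2)$ steps, so on a box the second-order test is polynomially more expensive than the first-order one. Without constraints there is no such gap: $\tilde O(\varepsilon^{-7/4})$ evaluations suffice for both conditions [1, 5], and the first alone requires this order [19].

Several other contributions are related. Avdiukhin, Jin and Yaroslavtsev [3] combine noise with iterates that stick to the constraints they meet. Haeser, Liu and Ye [10], O'Neill and Wright [14], and Xie and Wright [18] use different approximate conditions, in which nearly active variables are scaled down. The $\tilde O(\varepsilon^{-7/4})$ bound of [18] refers to such conditions, and Theorem 3 shows that it cannot hold for (2). Kontogiannis, Panageas and Pollatos [11] prove PLS-hardness for conditions like (2), a result that concerns very small tolerances. To our knowledge, neither a bound for (2) that is polylogarithmic in $n$ nor a separation from the first-order cost was known for matrix-free methods.

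Some ingredients are borrowed. The upper bound uses shifted inverses as in [9] and Stein's identity for polyhedral projections [13]. Projecting a Gaussian vector in order to activate many constraints is an idea from discrepancy theory [16]. The lower bound draws on chain constructions [6], spiked random matrices [17] and the simulation of adaptive queries by block Krylov spaces [7].

Section 2 describes and analyzes the method. Section 3 applies it to general constraints. Section 4 constructs the examples that give the lower bound, and Section 5 contains conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean or spectral norm, and $P_C$ is the Euclidean projection onto $C$.
- The *closed face* of $z\in\Omega$ is $\Omega\cap(z+\mathcal S(z))$.
- $B_{\mathcal S}$ is the principal submatrix of $B$ on the coordinate subspace $\mathcal S$.
- An *evaluation* is a function value, a gradient, or a product of a vector by a Hessian or its substitute. Arithmetic is exact.
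- $c$ and $C$ are positive absolute constants that may change from line to line.
- $\tilde O(X)$ hides a polynomial in the logarithms of $X$, $n$, $L/\gamma$ and the inverse failure probability.

## 2 A Randomized Negative-Curvature Method for Box Constraints

The method needs only a local quadratic overestimate of $F$.

**Assumption A.** The gradient of $F$ is $L$-Lipschitz on $\Omega$, with $L\ge\gamma$. There are $r>0$ and symmetric matrices $B(x)$ with $\|B(x)\|\le L$ such that, whenever $x,z\in\Omega$ and $\|z-x\|\le r$,
$$F(z)\le q_x(z):=F(x)+\nabla F(x)^T(z-x)+\tfrac12(z-x)^TB(x)(z-x),\qquad H(z)\succeq B(x)-\tfrac\gamma2I.$$

This assumption covers the functions of [2], namely $F=f_0+\frac12\sum_{j=1}^m[(f_j)_+]^2$ with $f_0,\dots,f_m$ of class $C^2$. Let $\mathcal J(x)$ be the Jacobian of $(f_1,\dots,f_m)$. Following [2], put $I_s(x)=\{j\ge1\mid f_j(x)\ge-s\}$ and
$$\mathcal N(x)=\nabla^2f_0(x)+\sum_{j=1}^mf_j(x)_+\nabla^2f_j(x),\qquad \nabla^2_sF(x)=\mathcal N(x)+\sum_{j\in I_s(x)}\nabla f_j(x)\nabla f_j(x)^T.$$
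The matrix used in the test is $H=\nabla^2_{\varepsilon_{\rm fun}}F$, where $\varepsilon_{\rm fun}>0$. For $m=0$ it is the Hessian.

**Proposition 1.** *Suppose that, on $\Omega$, $\|\mathcal N\|\le L_0$, $\|\mathcal J\|\le a$, and $\mathcal N$ and $\mathcal J$ have Lipschitz constants $M_0$ and $b$. Let $M=M_0+2ab$. Then Assumption A holds for every $L\ge\max\{\gamma,L_0+a^2+\gamma/4\}$, with*
$$B=\nabla^2_{\varepsilon_{\rm fun}/2}F+\frac\gamma4I,\qquad r=\min\Big\{\frac\gamma{4M},\frac{\varepsilon_{\rm fun}}{2a}\Big\}\in(0,\infty].$$

*Proof.* Along a segment with direction $d$, $\nabla F$ is absolutely continuous. At almost every point $y$ of the segment its derivative is $(\mathcal N+\mathcal J^TD\mathcal J)d$, where $D$ is a diagonal $0$-$1$ matrix supported on $I_0(y)$. Hence $\nabla F$ is $(L_0+a^2)$-Lipschitz, and the second derivative of $F$ along the segment is at most $d^T\nabla_0^2F(y)d$.

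If $\|y-x\|\le r$, then $I_0(y)\subseteq I_{\varepsilon_{\rm fun}/2}(x)\subseteq I_{\varepsilon_{\rm fun}}(y)$. For each fixed $I$, the matrix $\sum_{j\in I}\nabla f_j\nabla f_j^T$ is $2ab$-Lipschitz. Therefore $\nabla_0^2F(y)\preceq B(x)\preceq H(y)+\frac\gamma2I$, and both inequalities of Assumption A follow. $\square$

Decreasing $\varepsilon$ or $r$ if necessary, we assume in the algorithms and lemmas of this section that
$$\varepsilon^2/L=\gamma r^2. \tag{3}$$
Let $p$ be the least even integer with $(9/8)^p\ge3n$. For a sufficiently large absolute integer $C_0\ge100$, set
$$J=\lceil\log_{3/2}(2L/\gamma)\rceil,\qquad K=C_0pJ,\qquad E=\frac{\gamma r^2}{48K^2}.$$

**Algorithm 2.1 (Main algorithm)**

Initialize $x\leftarrow x^0$.

**Step 1.** While $\|g_L(x)\|>\varepsilon$, set $x\leftarrow x-g_L(x)/L$.

**Step 2.** Obtain $z$ from Algorithm 2.2. If $z$ is *certified* and $\|g_L(z)\|\le\varepsilon$, stop with output $z$.

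**Step 3.** Let $z^+=z-g_L(z)/L$. If $F(z^+)<F(x)$, set $x\leftarrow z^+$. Go to Step 1.

The internal algorithm works with the fixed quadratic $q=q_x$, whose Hessian is $B=B(x)$. It never releases a bound.

**Algorithm 2.2 (Internal algorithm)**

Initialize $z\leftarrow x$ and $\sigma\leftarrow L$.

**Step 1.** *Certification.* If $\sigma\le\gamma/2$ or $z$ is a vertex, return $z$ as certified. Otherwise write
$$\mathcal S=\mathcal S(z),\qquad A=B_{\mathcal S}+2\sigma I,\qquad R=R_{\mathcal S}=2\sigma A^{-1},\qquad Z=\operatorname{tr}R^p.$$

**Step 2.** *Trace estimate.* Compute an estimate $\hat Z$ of $Z$. If $\hat Z\le(3/2)^p$, set $\sigma\leftarrow2\sigma/3$ and go to Step 1.

**Step 3.** *Random direction.* Draw a standard Gaussian $\zeta\in\mathcal S$, and define $\xi=(2\sigma E/\hat Z)^{1/2}R^{p/2-1}\zeta$.

**Step 4.** *Convex subproblem.* Let $z^*$ minimize
$$\varphi(y)=q(y)+\sigma\|y-z\|^2-\xi^T(y-z)$$
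on the closed face of $z$. Compute the approximation $z'$ described in Lemma 3.

**Step 5.** *Update.* If $\|z'-x\|>r$, return a point of $[z,z']$ at distance $r$ from $x$. Otherwise set $z\leftarrow z'$. If $K$ updates have been made, return $z$. Otherwise go to Step 1.

**Remark.** We call $\hat Z$ *accurate* if $Z\le\hat Z\le3Z$. We take $\hat Z$ to be twice the average of $\|R^{p/2}\zeta'\|^2$ over $O(\log(1/\delta'))$ independent standard Gaussian vectors $\zeta'$. This is accurate with probability at least $1-\delta'$ [15], even if each factor $R$ is replaced by a polynomial in $A$ with relative error $c/p$. When $\sigma I\preceq A\preceq3LI$, Chebyshev approximation gives relative error $\tau$ with degree $O(\sqrt{L/\gamma}\log(1/\tau))$. Thus $R$ is never formed.

We first record the invariants of Algorithm 2.2.

**Lemma 1.** *As long as all estimates are accurate:*

*(a) $B_{\mathcal S}\succeq-\sigma I$, so $A\succeq\sigma I$ and $0\prec R\preceq2I$;*

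*(b) at Step 3, $Z\ge n(4/3)^p$ and $\operatorname{tr}R^{p-j}\le(3/4)^jZ$ for $j=1,2$;*

*(c) a certified point satisfies the second condition of (2).*

*Proof.* Statement (a) holds initially and is preserved when $\mathcal S$ shrinks. If $\hat Z\le(3/2)^p$, then $\|R\|\le3/2$, which means $B_{\mathcal S}\succeq-\frac23\sigma I$. So (a) is also preserved when $\sigma$ decreases.

At Step 3 we have $Z\ge(3/2)^p/3\ge n(4/3)^p$. Hölder's inequality gives $\operatorname{tr}R^{p-j}\le Z(n/Z)^{j/p}$, proving (b). Statement (c) follows from (a) and Assumption A. $\square$

The next lemma is the core of the method. The number $1-\theta$ bounds from below the fraction of $Z$ removed by the new active bounds. The same number controls the expected loss of decrease.

**Lemma 2.** *Condition on the history before Step 3, and suppose all estimates have been accurate. There are functions $\theta\in[0,1]$ and $D$ of $\xi$ such that*
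$$q(z^*)-q(z)\le D,\qquad \operatorname{tr}R_{\mathcal S'}^p\le\theta Z\quad\text{for every coordinate subspace }\mathcal S'\subseteq\mathcal S(z^*), \tag{4}$$
$$\mathbb E[D-(1-\theta)E]\le-E/24,\qquad \mathbb E D^2\le CE^2,\qquad \mathbb E\|\xi\|^2\le2\sigma E. \tag{5}$$

*Proof.* All vectors are regarded as elements of $\mathcal S$. Put
$$v=z^*-z,\qquad y=A^{1/2}v,\qquad \eta=A^{-1/2}\xi,\qquad E'=EZ/\hat Z\in[E/3,E].$$
The covariances of $\eta$ and $\xi$ are $E'R^{p-1}/Z$ and $2\sigma E'R^{p-2}/Z$. Lemma 1(b) gives the last inequality of (5), and
$$\mathbb E\|\eta\|^2\le\tfrac34E',\qquad \mathbb E\,\eta^TR\eta=E'. \tag{6}$$

The vector $y=y(\eta)$ is the Euclidean projection of $\eta-A^{-1/2}P_{\mathcal S}\nabla q(z)$ onto the polyhedron $A^{1/2}\big((\Omega-z)\cap\mathcal S\big)$. So it is a nonexpansive function of $\eta$. Almost everywhere, its Jacobian is the orthogonal projector $\Pi$ onto $A^{1/2}\mathcal S(z^*)$, the direction space of the face reached. Define $\theta=\operatorname{tr}(\Pi R^p)/Z$. Gaussian integration by parts yields
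$$\mathbb E\,\eta^TRy=E'\,\mathbb E\theta. \tag{7}$$

The eigenvalues of $R_{\mathcal S'}$ are the generalized eigenvalues of the forms $2\sigma\|d\|^2$ and $d^TAd$ on $\mathcal S'$. They are therefore the eigenvalues of the compression of $R$ to $A^{1/2}\mathcal S'$. If $\{b_i\}$ is an orthonormal eigenbasis of this compression, Jensen's inequality gives
$$\operatorname{tr}R_{\mathcal S'}^p=\sum_i(b_i^TRb_i)^p\le\sum_ib_i^TR^pb_i\le\theta Z.$$

Since $z$ is feasible for the subproblem, $\nabla\varphi(z^*)^Tv\le0$. Consequently
$$q(z^*)-q(z)\le\xi^Tv-\tfrac12v^TAv-\sigma\|v\|^2=\eta^Ty-\tfrac12\|y\|^2-\tfrac12y^TRy. \tag{8}$$
We distinguish two cases, which do not depend on $\xi$.

*Case 1: $\|y(0)\|^2\le16E$.* Completing two squares, we bound (8) by
$$D=\tfrac12\|\eta\|^2+\tfrac12\eta^TR\eta-\eta^TRy.$$
By (6) and (7), $\mathbb ED\le E'(1-\mathbb E\theta)-E'/8$. This implies the first inequality of (5).

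*Case 2: $\|y(0)\|^2>16E$.* Since $\|y-y(0)\|\le\|\eta\|$, we have $\|y\|^2\ge8E-\|\eta\|^2$. So (8) is at most
$$\|\eta\|^2-\tfrac14\|y\|^2\le D:=\tfrac54\|\eta\|^2-2E,$$
and $\mathbb ED\le-E$.

In both cases $|D|\le C(\|\eta\|^2+E)$. Since $\mathbb E\|\eta\|^4\le3(\mathbb E\|\eta\|^2)^2$, we obtain $\mathbb ED^2\le CE^2$. $\square$

By (4), fixing more variables than $z^*$ does is harmless. This allows inexact solutions without any nondegeneracy assumption.

**Lemma 3.** *Using $\tilde O(\sqrt{L/\gamma})$ products by $B$, one can compute $z'$ in the closed face of $z$ with the following property. If all estimates have been accurate and $\|\zeta\|^2\le10Kn$, then*
$$\mathcal S(z')\subseteq\mathcal S(z^*),\qquad \varphi(z')\le\varphi(z^*)+\frac E{100},\qquad q(z')\le q(z^*)+\frac E{100}.$$

*Proof.* Since $\hat Z\ge\|R\|^p\ge1$, we have $\|\xi\|^2\le2\sigma E\|\zeta\|^2\le nL^2r^2$. The mapping $g_L$ associated with $q$ is $3L$-Lipschitz, and its norm at $x$ is at most $\varepsilon\le Lr$. Restriction to a face only deletes coordinates of this mapping. Hence the corresponding mapping for the subproblem has norm at most $4Lr+\|\xi\|$ at $z$. The standard error bound for a $\sigma$-strongly convex function with $3L$-Lipschitz gradient gives
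$$\sigma\|z^*-z\|\le4(4Lr+\|\xi\|)\le20\sqrt n\,Lr.$$

Let $\tau=cE/(nLr)$. Approximate $\xi$ by Chebyshev iteration, and apply the accelerated projected gradient method for strongly convex problems [4, Chapter 10]. All required relative accuracies are inverse polynomials in $nKL/\gamma$. So a prescribed number $\tilde O(\sqrt{L/\gamma})$ of products gives a feasible $\tilde z$ with $\varphi(\tilde z)-\varphi(z^*)\le\sigma\tau^2/2$. In particular, $\|\tilde z-z^*\|\le\tau$.

Obtain $z'$ by moving each coordinate of $\tilde z$ that is within $\tau$ of a bound to its nearest bound. Then $\mathcal S(z')\subseteq\mathcal S(z^*)$ and $\|z'-z^*\|\le2\sqrt n\,\tau$. If a variable of the subproblem has $\partial_i\varphi(z^*)\ne0$, then $z_i^*$ is at a bound and $|z_i'-z_i^*|\le2|\tilde z_i-z_i^*|$. Therefore
$$\nabla\varphi(z^*)^T(z'-z^*)\le2\nabla\varphi(z^*)^T(\tilde z-z^*)\le\sigma\tau^2,$$
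and $\varphi(z')-\varphi(z^*)\le CnL\tau^2$. Finally,
$$q(z')-q(z^*)\le\varphi(z')-\varphi(z^*)+(2\sigma\|z^*-z\|+\|\xi\|)\|z'-z^*\|\le CnLr\tau.$$
Both errors are at most $E/100$ when $c$ is small. $\square$

We now add up the steps of one call.

**Lemma 4.** *With probability at least $1/2$, a call to Algorithm 2.2 has one of the following outcomes:*

*(a) some estimate is inaccurate;*

*(b) the returned point $z$ satisfies $F(z)\le F(x)-KE/100$;*

*(c) the returned point $z$ is certified and $F(z)\le F(x)+11KE$.*

*Proof.* Index the executions of Step 3 by $k\le K$, and end all sums at the first inaccurate estimate. Let $Y_k=D_k-(1-\theta_k)E$. By (5) and the inequalities of Markov and Chebyshev, each of the events
$$\sum_k\|\zeta_k\|^2\le10Kn,\qquad \sum_k\frac{\|\xi_k\|^2}{2\sigma_k}\le10KE,\qquad \sum_k\big(Y_k-\mathbb E[Y_k\mid\text{past}]\big)\le\frac{KE}{100}$$
has probability at least $0.9$. For the third, we use that the variance is at most $CKE^2$ and that $C_0$ is large. Suppose that all three events occur and that (a) does not.

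By convexity and Lemma 3, $\varphi\le q(z)+E/100$ on $[z,z']$. Since $\sigma>\gamma/2$, every $y\in[z,z']$ satisfies
$$q(y)-q(z)\le-\frac\gamma4\|y-z\|^2+\frac{\|\xi\|^2}{2\sigma}+\frac E{100}. \tag{9}$$
Also, $F\le q$ at the returned point. If that point is certified, summing (9) gives (c).

If the algorithm returns because $\|z'-x\|>r$, then the squared lengths of its steps, with the last one truncated, sum to at least $r^2/K$. Summing (9) shows that $q$ changes by at most $11KE-\gamma r^2/(4K)=-KE$. So (b) holds.

It remains to consider a return after $K$ updates. While $\sigma$ is unchanged, (4) and Lemma 3 give $Z_{k+1}\le\theta_kZ_k\le e^{-(1-\theta_k)}Z_k$. At every execution of Step 3 we have $1\le Z_k\le n2^p$. Hence, for each value of $\sigma$,
$$\sum_k(1-\theta_k)\le\log(n2^p)+1\le p.$$
There are at most $J$ such values. Therefore
$$q(z)-F(x)\le\sum_kY_k+pJE+\frac{KE}{100}\le\Big(-\frac1{24}+\frac3{100}\Big)KE\le-\frac{KE}{100}.\qquad\square$$

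These lemmas give the upper bound.

**Theorem 1.** *Suppose that Assumption A holds, and let $\varepsilon>0$ and $\delta\in(0,1)$. Compute the $i$-th trace estimate of the run with failure probability $\delta/(4i^2)$. With probability at least $1-\delta$, Algorithm 2.1 stops at an $(\varepsilon,\gamma)$-stationary point after*
$$\tilde O\left(\sqrt{\frac L\gamma}\left[1+\frac{L\Delta}{\varepsilon^2}+\frac\Delta{\gamma r^2}\right]\right)$$
*evaluations, with $O(n)$ further operations per evaluation. In the setting of Proposition 1, this bound is*
$$\tilde O\left(\sqrt{\frac L\gamma}\left[1+\frac{L\Delta}{\varepsilon^2}+\frac{M^2\Delta}{\gamma^3}+\frac{a^2\Delta}{\gamma\,\varepsilon_{\rm fun}^2}\right]\right). \tag{10}$$
*If $F$ has $L$-Lipschitz gradient and $M$-Lipschitz Hessian, (10) holds with $a=0$.*

*Proof.* After the normalization (3), $\gamma r^2$ is the smaller of the original values of $\gamma r^2$ and $\varepsilon^2/L$. A projected gradient step from a point with $\|g_L\|>\varepsilon$ decreases $F$ by at least $\varepsilon^2/(2L)=24K^2E$. Thus, in case (c) of Lemma 4, either the algorithm stops or $F(z^+)\le F(x)-KE$.

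Count each step in Step 1, and each pass through Steps 2 and 3, as an iteration. As long as the estimates have been accurate, each iteration has conditional probability at least $1/2$ of stopping, producing an inaccurate estimate, or decreasing $F$ by $KE/100$. Moreover, $F(x)$ never increases. By the Chernoff bound, with probability at least $1-\delta/2$ one of the first two events occurs within
$$O\big(1+K\Delta/(\gamma r^2)+\log(1/\delta)\big)$$
iterations. The probability that any estimate is inaccurate is less than $\delta/2$. Each iteration costs $\tilde O(\sqrt{L/\gamma})$ evaluations, and the output satisfies (2) by Lemma 1(c).

For the last assertion, use Proposition 1 with $m=0$ and constant $5L/4$. This suffices because $\|g_L(x)\|$ is nondecreasing in $L$. $\square$

## 3 Application to General Constraints

Consider the problem of minimizing $f(x)$ subject to $h(x)=0$, $g(x)\le0$ and $x\in\Omega$. At outer iteration $k$, Algorithm 3.1 of [2] approximately minimizes
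$$F_k(x)=f(x)+\frac{\rho_k}2\Big(\|h(x)+\lambda^k/\rho_k\|^2+\|(g(x)+\mu^k/\rho_k)_+\|^2\Big)$$
on $\Omega$. The multiplier estimates are bounded and the penalty parameters are nondecreasing. The only requirement on the subproblem solution is (2), with $g_1$ in place of $g_L$ and with positive tolerances $\varepsilon_k,\gamma_k,\varepsilon_{{\rm fun},k}$ tending to zero.

**Theorem 2.** *Let $f,h,g$ be of class $C^3$. Suppose that $\Gamma$ bounds $\|\lambda^k\|$ and $\|\mu^k\|$ and, on $\Omega$, bounds $|f|$, $\|h\|$, $\|g_+\|$ and the operator norms of the first three derivatives of $f,h,g$. Let $\rho_1\ge1$ and let all tolerances be at most $1$. Solve subproblem $k\ge1$ by Algorithm 2.1 with failure probability $2^{-k}\delta$. Then, with probability at least $1-\delta$:*

*(a) for every $k$, subproblem $k$ is solved with*
$$\tilde O\left(\frac{\rho_k^{5/2}}{\gamma_k^{1/2}}\left[\frac1{\varepsilon_k^2}+\frac{\rho_k}{\gamma_k^3}+\frac1{\gamma_k\varepsilon_{{\rm fun},k}^2}\right]\right)$$
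*evaluations, where the constant depends only on $\Gamma$ and the logarithms include $\log(2^k/\delta)$;*

*(b) if a feasible limit point satisfies the Mangasarian-Fromovitz condition, and the gradients of the constraints active there have locally constant rank, then it is a KKT point. For some multipliers, the Hessian of the Lagrangian is positive semidefinite on the subspace orthogonal to those gradients.*

*Proof.* Write $F_k$ in the form of Proposition 1, with $f_j=(\mu_j^k+\rho_kg_j)/\sqrt{\rho_k}$. Then $L_0$, $M_0$ and $\Delta$ are $O(\rho_k)$, while $a$ and $b$ are $O(\sqrt{\rho_k})$. Choosing $L\ge1$ ensures that $\|g_1\|\le\|g_L\|$. Now (10) and a union bound give (a). On the same event, the outer sequence is a sequence of Algorithm 3.1 of [2], and (b) is the last assertion of [2, Theorem 2]. $\square$

## 4 Worst-Case Examples

We construct a random box-constrained quadratic made of $T$ links, each able to lower the objective by $O(\varepsilon^2/L)$. Once a link is triggered, the first-order test forces some of its variables off their bounds. This creates negative curvature, which can be removed only by fixing a hidden sparse set of variables. Fixing that set triggers the next link. Information needs about $t\approx\sqrt{L/\gamma}$ products to cross a link.

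Apart from $n$, $L$, $\varepsilon$, $\gamma$ and $\Delta$, the symbols of this section are independent of those used above.

Fix integers $t,T\ge2$, a density $\nu\le1/10$ and a block size $N$, and put $k=\nu N$. Let $z_1,\dots,z_{T+1}\in\{0,\pm1\}^N$ have independent entries, equal to each of $\pm1$ with probability $\nu/2$. Denote the support of $z_j$ by $S_j$. Let $W_1,\dots,W_T$ be $N\times N$ matrices with independent centered Gaussian entries of variance $1/N$, and set
$$G_j=W_j+\frac1{4k}z_{j+1}z_j^T.$$

Let $a=1/2000$ and $\beta=a/4$, and let $\varrho>0$ be a small absolute constant. We call the data *regular* if, for every $j$:

- $0.9k\le|S_j|\le1.1k$ and $\|G_j\|\le4$;
- every submatrix of $W_j$ with at most $\varrho N$ rows and columns has norm at most $\beta$;
- $\big|\|W_ju\|^2-\|u\|^2\big|\le\beta\|u\|^2$ for all $u$ with at most $\varrho N$ nonzero entries.

If $k\ge CT$, the data are regular with probability at least $0.9$. This follows from Chebyshev's inequality for $|S_j|$, the Gaussian singular value bounds of [8], and a union bound over index sets. Splitting an arbitrary $u$ into groups of $\lfloor\varrho N\rfloor$ entries in decreasing order of magnitude gives $\|W_ju\|\le\sqrt{1+\beta}\,\big(\|u\|+\|u\|_1/\sqrt{\lfloor\varrho N\rfloor}\big)$. Thus regular data satisfy
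$$\|W_ju\|^2\le(1+a/2)\|u\|^2+C\|u\|_1^2/N\qquad\text{for all }u. \tag{11}$$

Link $j$ has the following blocks of variables, each in $\mathbb R^N$:
$$u_j^0,\dots,u_j^t,\qquad w_{j+1}^0,\dots,w_{j+1}^t,\qquad v_j^{\alpha\alpha'}\quad(\alpha,\alpha'=\pm1).$$
The bounds are $w_{j+1}^0\in[-1,1]^N$ and $v_j^{\alpha\alpha'}\ge0$. We write $s_j=\sum_{\alpha,\alpha'}v_j^{\alpha\alpha'}$, and $w_1^0$ denotes the constant vector $z_1$. With absolute constants $A$ and $b$ to be chosen, the objective is $q=\sum_{j=1}^Tq_j$, where
$$\begin{aligned}
q_j={}&A\Big[\tfrac12\|s_j\|^2+\tfrac12\|u_j^0\|^2+\frac{(\mathbf 1^Ts_j)^2}{2N}-\sum_{\alpha,\alpha'}\big\langle v_j^{\alpha\alpha'},\,\alpha'u_j^0+b(\alpha w_j^0-\tfrac12\mathbf 1)\big\rangle\Big]\\
&+\frac{At}2\sum_{i=1}^t\big(\|u_j^i-u_j^{i-1}\|^2+\|w_{j+1}^i-w_{j+1}^{i-1}\|^2\big)\\
&+\frac{1+a}2\big(\|u_j^t\|^2+\|w_{j+1}^t\|^2\big)-\langle w_{j+1}^t,G_ju_j^t\rangle.
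\end{aligned} \tag{12}$$

The algorithm sees $q$ in different coordinates $x$. The blocks $u^0$ and $w^0$ are unchanged, and the blocks $v$ are divided by $t$. Each block $u^i$ or $w^i$ with $i\ge1$, called a *hidden layer*, is divided by $\sqrt t$ and multiplied by its own independent Haar orthogonal matrix. Gradients, Hessians and $\|x\|$ refer to these coordinates. We make the box compact by adding very large bounds, which Lemma 5 shows to be inactive at stationary points. The initial point is $x^0=0$. Put
$$\varepsilon_0=Abt\sqrt k/13,\qquad\gamma_0=1/4000,$$
and define the seminorm
$$|x|^2=\sum_{j=1}^T\Big(\|s_j\|^2+\max_i\|u_j^i\|^2+\max_i\|w_{j+1}^i\|^2\Big).$$
We have $|x|\le2t\|x\|$ everywhere, and $\|x\|^2\le2|x|^2$ on the box.

The first lemma bounds the gap and the size of approximately stationary points.

**Lemma 5.** *The constants $A$ and $b$, and an absolute constant $C_2\ge1$, can be chosen so that for regular data $\|\nabla^2q\|\le C_2t^2$ and $q\ge-C_2Tk$ on the box. Moreover, if $x$ is feasible, $L\ge C_2t^2$ and $\|g_L(x)\|\le\varepsilon_0$, then*
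$$|x|^2\le\Lambda k,\qquad\text{where }\Lambda=C_2(T+t^2).$$

*Proof.* The Hessian bound follows from (12) and the scaling. Write $q=q^{(2)}+q^{(1)}$, the sum of its quadratic and linear parts, and let
$$E_j=\big\|s_j-|u_j^0|\big\|^2+\frac{(\mathbf 1^Ts_j)^2}N+t\sum_{i=1}^t\big(\|u_j^i-u_j^{i-1}\|^2+\|w_{j+1}^i-w_{j+1}^{i-1}\|^2\big),$$
where $|u_j^0|$ is taken componentwise. On the box, the first two lines of (12), summed over $j$, contribute at least $\frac A2\sum_jE_j-\frac{Ab}2|x|^2$ to $q^{(2)}$.

For the third line, note that $\|u_j^t\|_1^2/N\le3E_j$. The bounds on $w_{j+1}^0$ give $|\langle w_{j+1}^t,z_{j+1}\rangle|\le2k+\sqrt{2kE_j}$. Using $\langle w,W_ju\rangle\le\frac12\|w\|^2+\frac12\|W_ju\|^2$, (11) and Young's inequality, we find that the third line is at least
$$\frac a8\big(\|u_j^t\|^2+\|w_{j+1}^t\|^2\big)-C_1(E_j+k),$$
with $C_1$ independent of $A$ and $b$. Take $A=2C_1+2$. Since $|x|^2\le C\sum_j(\|u_j^t\|^2+\|w_{j+1}^t\|^2+E_j)$, a sufficiently small $b$ gives, on the box,
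$$q^{(2)}(x)\ge c|x|^2-CTk,\qquad q^{(1)}(x)\ge-C\sqrt k\,|x|. \tag{13}$$
This proves the lower bound for $q$.

Now let $x^+=x-g_L(x)/L$. Because $0$ is feasible, the projection inequality gives
$$2q^{(2)}(x^+)+q^{(1)}(x^+)=\nabla q(x^+)^Tx^+\le2\varepsilon_0\|x^+\|.$$
By (13), $|x^+|^2\le C(T+t^2)k$. Finally, $|x-x^+|\le2t\varepsilon_0/L\le C\sqrt k$. $\square$

From now on $\nu=c_0/\Lambda$, where $c_0$ is a sufficiently small absolute constant. Given $x$, let $B_j=\{i\mid |w^0_{j,i}|=1\}$. We show that every stationary point locates the last hidden support.

**Lemma 6.** *If the data are regular, $L\ge C_2t^2$ and $x$ is $(\varepsilon_0,\gamma_0)$-stationary, then $|B_{T+1}|\le\Lambda k$ and $|B_{T+1}\cap S_{T+1}|\ge0.6k$.*

*Proof.* By Lemma 5 and the choice of $c_0$, we have $|B_j|\le\Lambda k$, $|B_j\cup S_j|\le\varrho N$, $\mathbf 1^Ts_j/N\le\sqrt{\Lambda\nu}\le b/4$ and $2A\nu\le a$. We prove by induction that $|B_j\cap S_j|\ge0.6k$. This holds for $j=1$, since $B_1=S_1$.

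Suppose that it holds for some $j\le T$. Let $i\in B_j$ satisfy $s_{j,i}=0$. Choose $\alpha=w_{j,i}^0$, and choose $\alpha'$ with $\alpha'u_{j,i}^0\ge0$. The derivative of $q$ with respect to $v_{j,i}^{\alpha\alpha'}$ is at most $-Ab/4$. The corresponding entry of $g_L(x)$ therefore has magnitude at least $Abt/4$. By the definition of $\varepsilon_0$, there are fewer than $k/10$ such indices. Hence $O=\{i\in S_j\mid s_{j,i}>0\}$ has at least $k/2$ elements.

Assume, for a contradiction, that $|S_{j+1}\setminus B_{j+1}|\ge k/4$. Let $u$ equal $z_j$ on $O$ and zero elsewhere. Let $w$ equal
$$G_ju=W_ju+\frac{|O|}{4k}z_{j+1}$$
outside $B_{j+1}$, and zero on $B_{j+1}$. Estimate separately the entries outside $B_{j+1}\cup S_{j+1}$ and those in $S_{j+1}\setminus B_{j+1}$. Regularity gives
$$\|w\|^2\ge\Big[1-\beta-\beta^2+\Big(\frac1{4\sqrt8}-\beta\Big)^2\Big]\|u\|^2\ge1.005\,\|u\|^2.$$

Define a direction $d$ by setting every block $u_j^0,\dots,u_j^t$ to $u$ and every block $w_{j+1}^0,\dots,w_{j+1}^t$ to $w$. For each $i\in O$, choose one positive variable $v_{j,i}^{\alpha\alpha'}$ and give it the component $\alpha'u_i$. All other components are zero. Then $d\in\mathcal S(x)$ and $\|d\|^2\le3(\|u\|^2+\|w\|^2)$.

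In the quadratic part of the first line of (12), everything cancels except the term in $(\mathbf 1^Ts_j)^2$. The second line vanishes. Thus
$$d^T\nabla^2q\,d\le(1+a+2A\nu)\|u\|^2-(1-a)\|w\|^2\le-\frac{\|u\|^2+\|w\|^2}{1000}<-\gamma_0\|d\|^2.$$
This contradicts (2). Therefore $|B_{j+1}\cap S_{j+1}|\ge0.9k-k/4\ge0.6k$. $\square$

To show that such a set is hard to find, we consider a game with $T-1$ stages. The player initially knows $z_1$. In stage $e$, the player may adaptively request products $G_jy$ and $G_j^Ty$, but only for $j>e$. At the end of stage $e$, the player is shown $z_{e+1}$ and all of $G_e$. After the last stage, the player outputs a set $B$ with $|B|\le\Lambda k$.

**Lemma 7.** *If the player requests at most $Q\ge1$ products and $k\ge CT^2Q/\nu^2$, then*
$$\mathbb P\big(|B\cap S_{T+1}|\ge k/2\big)\le1/4.$$

*Proof.* We may assume that the player is deterministic. Let $\Pi_j$ project onto the span of the vectors submitted so far to $G_j$ or $G_{j-1}^T$. It does not change after $z_j$ is shown.

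We modify the game using independent standard Gaussian vectors $n_j$. After each submission, and before its product is computed, the player is also shown the updated vector
$$h_j=\Pi_j(z_j+\sqrt\nu\,n_j).$$
If $\|h_j\|^2>\nu k/4$, the game is aborted with $B=\emptyset$. For the final projectors, let $\omega_j=\|\Pi_jz_j\|^2/k$, with $\omega_1=\omega_{T+2}=0$.

Each new direction exposes a fresh component of $n_j$, so $\mathbb E\|\Pi_jn_j\|^2\le Q$. The event $\mathcal E$ that $\|z_j\|^2\le2k$ and $\|\Pi_jn_j\|^2\le k/16$ for all $j$ therefore has probability at least $1-CTQ/k$. On $\mathcal E$, we have $\|\Pi_jz_j\|^2\le\nu k$ for all $j$ whenever a product is computed, and an abort implies $\omega_j\ge\nu/16$ for some $j$.

*Information about one coordinate.* Fix $j\ge2$ and $i$. Let $\mathcal D_j$ be everything seen before $z_j$ is shown, or until the game ends if it is never shown. Condition on all entries of $z_1,\dots,z_{T+1}$ except $z_{j,i}$. The law of $\mathcal D_j$ depends on $z_{j,i}$ only through adaptively chosen linear functionals of
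$$\big(\sqrt N\,G_{j-1},\ \sqrt N\,G_j,\ z_j/\sqrt\nu+n_j\big),$$
where the middle term is absent for $j=T+1$. This vector is Gaussian with identity covariance. Its mean is affine in $z_{j,i}$, with slope
$$\Big(\frac{\sqrt N}{4k}e_iz_{j-1}^T,\ \frac{\sqrt N}{4k}z_{j+1}e_i^T,\ \frac{e_i}{\sqrt\nu}\Big).$$
Let $V_i$ be the squared norm of the projection of this slope onto the span of the observed functionals. On $\mathcal E$,
$$V_i\le\frac{\min\{\omega_{j-1},\nu\}+\min\{\omega_{j+1},\nu\}}{16\nu}+\frac2\nu\|\Pi_je_i\|^2. \tag{14}$$
Since $\sum_i\|\Pi_je_i\|^2\le Q$, at most $4Q/\nu$ indices have $V_i>1$ on $\mathcal E$. Thus
$$\sum_i\mathbb P(V_i>1)\le CTQ/\nu. \tag{15}$$

Let $\mathbb P_0$ be the law with $z_{j,i}=0$. Orthonormalize the functionals in the order in which they are observed. The likelihood ratios for $z_{j,i}=\pm1$ are then $L_\pm=\exp(\pm X-V_i/2)$. Under $\mathbb P_0$, $X$ is a sum of conditionally centered Gaussian increments whose predictable variances sum to $V_i$.

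Stop this sum just before the total variance would exceed $1$, obtaining $X'$ and $V'$. Then $\mathbb E_0[e^{-2V'}\cosh2X']=1$, and consequently
$$\mathbb E_0\big[(L_+-L_-)^2\mathbf 1_{V_i\le1}\big]\le2e\,\mathbb E_0\big[e^{-2V'}(\cosh2X'-1)\big]\le4e\,\mathbb E_0\min\{V_i,1\}. \tag{16}$$
Similarly, $\mathbb E_0[L_\pm^2\mathbf 1_{V_i\le1}]\le e$.

The actual law has density $\bar L=1-\nu+\nu(L_++L_-)/2\ge0.9$ with respect to $\mathbb P_0$. The posterior mean of $z_{j,i}$ is $m_i=\nu(L_+-L_-)/(2\bar L)$, and $|m_i|\le1$. By (16),
$$\mathbb Em_i^2\le4\nu^2\,\mathbb E\min\{V_i,1\}+\mathbb P(V_i>1). \tag{17}$$

*The game is rarely aborted.* The vector $h_j$ is determined by $\mathcal D_j$. Hence, using Jensen's inequality in the last step,
$$k\,\mathbb E\omega_j-\nu Q\le\mathbb E\big[2\langle z_j,h_j\rangle-\|h_j\|^2\big]\le\mathbb E\big\|\mathbb E[z_j\mid\mathcal D_j]\big\|^2\le\sum_i\mathbb Em_i^2.$$
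Combining this with (14), (15) and (17) gives
$$\mathbb E\omega_j\le\tfrac14(\mathbb E\omega_{j-1}+\mathbb E\omega_{j+1})+\frac{CTQ}{\nu k}.$$
It follows that $\max_j\mathbb E\omega_j\le CTQ/(\nu k)$. The probability of an abort is therefore at most $CT^2Q/(\nu^2k)$.

*The output.* Take $j=T+1$. By the Cauchy-Schwarz inequality,
$$\mathbb P(i\in B\cap S_{T+1},\ V_i\le1)\le\nu\sqrt{e\,\mathbb P_0(i\in B)}\le2\nu\sqrt{\mathbb P(i\in B)}.$$
Summing over $i$, and using (15) and $|B|\le\Lambda k$, we obtain
$$\mathbb E|B\cap S_{T+1}|\le2k\sqrt{\Lambda\nu}+CTQ/\nu.$$
In the original game, the probability in question is thus at most $4\sqrt{c_0}+CT^2Q/(\nu^2k)\le1/4$. $\square$

The hidden layers force any algorithm to obey the rules of this game.

**Lemma 8.** *An algorithm that makes at most $(T-1)t$ evaluations of $q$, its gradient or Hessian-vector products can be simulated in distribution by a randomized player with $Q\le CT^4t^3$, provided $N>2Tt$.*

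*Proof.* The linear part of $q$ is determined by $z_1$. Each evaluation therefore reduces to one product by $\nabla^2q$, which we call a query.

The player builds the orthogonal matrix $U$ of each hidden layer only as needed. At any time, $U$ has been defined on a subspace $\mathcal K$ and is conditionally uniform among its orthogonal extensions. To apply $U$ to a vector outside $\mathcal K$, the player chooses a uniform unit image in $(U\mathcal K)^\perp$ for the new direction. To apply $U^T$ to a vector outside $U\mathcal K$, the player needs a uniform unit preimage in $\mathcal K^\perp$. This is obtained by projecting and normalizing the next vector in a list of $Tt$ Gaussian vectors, drawn in advance for that layer. The resulting run has the correct joint law with the data.

Fix a link $j$, and use the variables of (12). Its *seeds* are the Gaussian vectors listed for its layers, together with the $u_j^0$ and $w_{j+1}^0$ blocks of the queries. Apply at most $l$ alternating factors $G_j$ and $G_j^T$ to the Gaussian seeds and to the seeds from the first $h$ queries. Here $G_j$ takes the $u$ side to the $w$ side, and $G_j^T$ takes it back. Let $\mathcal K(l,h)$ be the span of the resulting vectors on the side under consideration. For $h\le0$, only Gaussian seeds are used.

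In (12), a hidden layer is coupled to itself and its neighbors by multiples of the identity, and $G_j$ couples only the two layers with index $t$. By induction on $h$, after query $h$ the subspace $\mathcal K$ of a layer with index $i$ is contained in $\mathcal K(h,h-i+1)$. In particular, query $h$ applies $G_j$ and $G_j^T$ only to vectors in $\mathcal K(h-1,h-t)$.

At the start of stage $e$, the first $(e-1)t$ queries have been simulated. For every $j>e$, the player requests all alternating products of length at most $Tt$ on the available seeds. At the end of the stage, $G_1,\dots,G_e$ are known completely. By linearity, the player can now simulate the next $t$ queries. Each link has at most $(2t+2)Tt$ seeds, so the total number of requests is at most $CT^4t^3$. $\square$

We can now state the lower bound.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
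$$\frac L\gamma\ge C,\qquad\frac{L\Delta}{\varepsilon^2}\ge C,\qquad n\ge\Big(\frac L\gamma\cdot\frac{L\Delta}{\varepsilon^2}\Big)^C.$$
*Consider a randomized algorithm with access to function values, gradients and Hessian-vector products at arbitrary points. Suppose that it finds an $(\varepsilon,\gamma)$-stationary point with probability at least $1/2$ for every quadratic problem (1) with $\|\nabla^2F\|\le L$ and gap at most $\Delta$. Then its worst-case number of evaluations is at least*
$$c\,\sqrt{\frac L\gamma}\;\frac{L\Delta}{\varepsilon^2}.$$

*Proof.* Given $t$ and $T$, choose $N$ just large enough for Lemmas 7 and 8 and for regularity with probability $0.9$. The dimension $(2t+6)TN$ is polynomial in $t$ and $T$. Larger dimensions are obtained by adding variables that do not appear in the objective.

Set
$$\kappa_0=\gamma/\gamma_0,\qquad t=\big\lfloor\sqrt{L/(C_2\kappa_0)}\big\rfloor,\qquad\lambda=\varepsilon/(\kappa_0\varepsilon_0),$$
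and let $F(x)=\kappa_0\lambda^2q(x/\lambda)$ on the correspondingly scaled box. For regular data, Lemma 5 gives $\|\nabla^2F\|\le L$ and a gap of at most
$$\kappa_0\lambda^2C_2Tk\le C_3T\varepsilon^2/L,$$
where $C_3$ is absolute. Take $T=\lfloor L\Delta/(C_3\varepsilon^2)\rfloor$. The hypotheses ensure that $t,T\ge2$. A point $x$ satisfies (2) for $F$ exactly when $x/\lambda$ is $(\varepsilon_0,\gamma_0)$-stationary for $q$, with $L/\kappa_0\ge C_2t^2$ in place of $L$.

Suppose that the algorithm uses at most $(T-1)t$ evaluations, and impose the same limit on nonregular data. With probability at least $0.45$, the data are regular and the algorithm succeeds. By Lemma 6, its output then gives a set $B$ with $|B|\le\Lambda k$ and $|B\cap S_{T+1}|\ge0.6k$. By Lemma 8, a player can achieve the same probability, outputting the empty set whenever $B$ is too large. This contradicts Lemma 7. $\square$

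## 5 Conclusions

The second-order test of [2] can be met by a matrix-free active-set method whose number of evaluations depends only polylogarithmically on the dimension. Strict complementarity is not needed, and PHR objectives with Lipschitz data are allowed. For functions with Lipschitz Hessian in the regime $M^2\varepsilon^2\le L\gamma^3$, and in the range of Theorem 3, the optimal cost is $\sqrt{L/\gamma}\,L\Delta/\varepsilon^2$ up to logarithms. In the worst case, then, a method must pay for about one eigenvector per projected gradient step. No modification of a first-order box solver can add the guarantee (2) at a constant or logarithmic overhead.

Three limitations should be noted. The lower bound does not address the last two terms of (10). The method assumes that $L$ and $r$ are known, and its constants were chosen for the proof rather than for computation. Finally, although the proof of Lemma 2 applies to any polyhedron, Lemma 3 uses the coordinate structure of a box. Whether the same bound holds for general linear inequalities, independently of their conditioning, remains open.
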